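# A short proof of the error bounds for graph-based doubly sparse generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the finite sample error bounds of Li, Xu and Gao for the doubly sparse estimator in high dimensional generalized linear models with a predictor graph. A short proof is given that quotes no restricted strong convexity theorem and no result on empirical processes. The curvature of the loss is bounded below by an affine function of the absolute value of a linear form. Homogeneity then removes the need for peeling, and the uniform deviation bound follows from convexity and the identity max + min = sum. Both error bounds are read off a single inequality, without localization. The side condition on the penalty of the true parameter is not needed, the sample size condition is weakened to $n\ge 2\log p$, and all constants are explicit. A prediction bound and a sign recovery result follow in a few lines.

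**MSC2020 subject classifications:** Primary 62J07, 62J12; secondary 62F12.

**Keywords and phrases:** Predictor graph, latent group Lasso, restricted strong convexity, sub-Gaussian design, sign recovery.

## 1. Introduction

We study penalized likelihood estimation in a generalized linear model (GLM) whose predictors are the nodes of a known undirected graph. Yu and Liu [15] used such a graph in linear regression by applying the latent group Lasso [9] to its neighborhoods. Zhou et al. [16] carried the method over to GLMs. Stephenson et al. [12] added an $\ell_1$ penalty within each neighborhood, as in the sparse overlapping group Lasso [11]. He et al. [3] recently analyzed a variant for linear regression, taking restricted strong convexity (RSC) as an assumption. For GLMs with sub-Gaussian random design, estimation error bounds for the doubly sparse estimator are the main theorem of Li, Xu and Gao [5, Theorem 4.1].

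The difficult part of that theorem is a lower bound on the curvature of the empirical loss. In [5] it is imported from Negahban et al. [8] and Wainwright [14, Theorem 9.36]. The proof there replaces the square by a bounded Lipschitz function, and then applies a concentration inequality for suprema, symmetrization, the Ledoux–Talagrand contraction theorem and peeling. The resulting bound holds only near the true parameter, so the estimator must also be localized.

Related analyses have a similar structure. Loh and Wainwright [6] localize by a side constraint and an upper bound on the tuning parameter. Van de Geer [13] combines a convexity argument with concentration and contraction for Lipschitz losses. Bellec and Kuchibhotla [1, Propositions 3.4 and F.1] verify local RSC on a cone for losses of logistic type and require the resulting rate to be small. The recent treatment of logistic loss by Chew et al. [2] also has a localization condition.

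In this paper, the theorem of [5] is proved from the inequalities of Hölder, Jensen and Markov. The proof rests on three observations.

1. Each observation with a bounded true linear predictor contributes at least a constant times $r(|X_i^{\mathrm T}v|-r)$ to the curvature in direction $v$, for every $r\in[0,1]$. The only uniform estimate needed is therefore for an average of absolute values. This average is homogeneous in $v$, so one estimate covers all scales.
2. For the absolute value, symmetrization and contraction together reduce to one display, (A.7) below.
3. The curvature and the possible gain in the penalty contain the same factor $\min(\|v\|_2,B)$, where $B$ bounds the norm of the true parameter. Cancelling it gives the result without knowing beforehand that the error is small.

Several ingredients are borrowed. Decomposability and the restriction to observations with bounded linear predictor come from [8]. Working with the gradient at the solution follows [6], where curvature of quadratic and then linear growth also appears. The minorant in the first observation is, up to constants, a tangent line of the Huber function. Passing to a simpler minorant is in the spirit of the small-ball method [7]. Uniform bounds for averages of absolute values are known, for example from Plan and Vershynin [10] for Gaussian rows, and our replacement of one summand at a time is the scheme used to prove the contraction theorem [4, Theorem 4.12]. Bounding the error by the penalty of the true parameter is a familiar device, used for instance in [2]. Our contribution is the arrangement of these ideas into a short and complete proof.

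Section 2 defines the estimator. Section 3 states the results and compares them with those of [5]. Section 4 contains some discussion, and the proofs are in the Appendix.

**Notation** For $v\in\mathbb R^p$ and $S\subseteq\{1,\dots,p\}$, the vector $v_S\in\mathbb R^p$ agrees with $v$ on $S$ and vanishes elsewhere. We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $\Lambda_{\min}$ for the smallest eigenvalue. Throughout, $p\ge2$ and $\delta=\sqrt{(\log p)/n}$.

## 2. Methodology

The pairs $(X_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, are independent and identically distributed. Given $X_i$, the response has density
$$
\exp\{y\theta_i-b(\theta_i)\},\qquad \theta_i=X_i^{\mathrm T}\beta^0,
$$
with respect to a fixed measure that is not a point mass. As in [5], the dispersion is one and the cumulant function $b$ is finite on $\mathbb R$. Thus $b$ is smooth and $b''>0$. The loss is
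$$
\mathcal L_n(\beta)=\frac1n\sum_{i=1}^n\{b(X_i^{\mathrm T}\beta)-y_iX_i^{\mathrm T}\beta\}.
$$

Let $G$ be an undirected graph on $\{1,\dots,p\}$. The set $\mathcal N_j$ consists of $j$ and its neighbors, with $d_j=|\mathcal N_j|$ and $d_{\max}=\max_jd_j$. For weights $\tau_j>0$ and $\xi\ge0$, put
$$
\mathcal R(v)=\min\Big\{\sum_{j=1}^p\big(\tau_j\|V^{(j)}\|_2+\xi\|V^{(j)}\|_1\big):\ \sum_{j=1}^pV^{(j)}=v,\ \operatorname{supp}(V^{(j)})\subseteq\mathcal N_j\Big\}.\tag{2.1}
$$
This is a quotient of a norm on a finite dimensional space, so $\mathcal R$ is a norm and the minimum is attained. A minimizing family is called an optimal decomposition of $v$. The estimator of [5, (2.4)] is any solution
$$
\widehat\beta\in\arg\min_{\beta\in\mathbb R^p}\{\mathcal L_n(\beta)+\lambda\mathcal R(\beta)\}.\tag{2.2}
$$

Let $\mathcal J_0=\operatorname{supp}(\beta^0)$ and $s_0=|\mathcal J_0|\ge1$. As in [5], $\mathcal K$ is the least integer such that every vector supported in $\mathcal J_0$ has an optimal decomposition with at most $\mathcal K$ nonzero terms. We write $\tau_{\min}$ and $\tau_{\max}$ for the extreme weights, and set
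$$
\tau_0=\max_{j\in\mathcal J_0}\tau_j,\qquad \Psi=\tau_0\sqrt{\mathcal K}+\xi\sqrt{s_0}.
$$

## 3. Theoretical properties

We work under Assumptions 1 and 2 of [5].

**Assumption 1.** *No edge of $G$ joins $\mathcal J_0$ to $\mathcal J_0^c$.*

**Assumption 2.** *The vector $X_1$ has mean zero and covariance $\Sigma$, and for some positive $\sigma,\eta,c$,*
$$
\mathbb E\exp(X_1^{\mathrm T}v)\le\exp(\sigma^2\|v\|_2^2/2)\ \text{ for all }v,\qquad \Lambda_{\min}(\Sigma)\ge\eta,\qquad \|b''\|_\infty\le c.
$$

Fix any $B\ge\|\beta^0\|_2$ and define
$$
a=\frac{\eta^{3/2}}{8\sigma^2},\qquad T=\frac{2\sigma^2B}{a},\qquad \mu=\min_{|\theta|\le T+1}b''(\theta),\qquad q=\frac a2\wedge\frac1B .
$$
The two constants in the theorem are
$$
\kappa=\mu aq/2,\qquad c_0=\sigma(6\sqrt c+8c).
$$
In particular, $\kappa>0$ depends only on $B$, $b$, $\eta$ and $\sigma$.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold, that $n\ge2\log p$, and that*
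$$
\lambda(\tau_{\min}+\xi)\ge c_0\sqrt{\frac{d_{\max}\log p}{n}}.\tag{3.1}
$$
*Then, with probability at least $1-4/p$, every solution of (2.2) satisfies*
$$
\|\widehat\beta-\beta^0\|_2\le\frac{2\lambda\Psi}{\kappa},\qquad \mathcal R(\widehat\beta-\beta^0)\le\frac{8\lambda\Psi^2}{\kappa}.\tag{3.2}
$$
*In particular, for $\xi>0$ and $\kappa_l=\kappa\mathcal K/(8\Psi^2)$,*
$$
\|\widehat\beta-\beta^0\|_2\le\frac{\lambda\mathcal K}{4\kappa_l(\tau_{\min}\wedge\xi)},\qquad \mathcal R(\widehat\beta-\beta^0)\le\frac{2\lambda\mathcal K}{\kappa_l}.\tag{3.3}
$$

**Remark 3.1.** The bounds (3.3) are the conclusion of [5, Theorem 4.1]. The hypothesis $\mathcal R(\beta^0)\le\rho$ made there is dropped, and $n\gtrsim s_0\log p$ is reduced to $n\ge2\log p$. The value of $\kappa_l$ in [5] is given after equation (A.6) of that paper as
$$
\frac{\kappa_1}{\mathcal K(\tau_{\max}+d_{\max}\xi)^2},
$$
where $\kappa_1$ is an unspecified RSC constant. Since $s_0\le\mathcal Kd_{\max}$ (see the proof of Lemma A.1), our value satisfies
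$$
\kappa_l\ge\frac{\kappa/8}{(\tau_{\max}+\sqrt{d_{\max}}\,\xi)^2}.
$$
This saves a factor $\mathcal K$ and replaces $d_{\max}$ by its square root. With no edges, unit weights and $\lambda\asymp\delta$, (3.2) gives the usual Lasso rates $\sqrt{s_0}\,\delta$ in $\ell_2$ and $s_0\delta$ in $\ell_1$.

**Remark 3.2.** The statement in [5] does not list the weights and degrees among the quantities on which $\kappa_l$ depends, although its proof uses them. This dependence cannot be removed.

Consider the linear model with standard normal noise and $X_i\sim N(0,I_p)$. Let $G$ consist of $\mathcal K$ disjoint cliques of size $d$, with equal weights $\tau_j$, and let $\beta^0=p^{-1/2}(1,\dots,1)^{\mathrm T}$. Here $\sigma=\eta=c=B=1$ and $\mathcal R(\beta^0)=\Psi$, and the gradient of $\mathcal R$ at any positive multiple of $\beta^0$ is $\Psi\beta^0$. Fix $\lambda=1/(2\Psi)$ and let $n\to\infty$, so that all hypotheses of [5, Theorem 4.1] eventually hold.

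By the law of large numbers and convexity, $\widehat\beta$ converges almost surely to the minimizer of $\frac12\|\beta-\beta^0\|_2^2+\lambda\mathcal R(\beta)$, which is $\beta^0/2$. The two errors tend to $\lambda\Psi$ and $\lambda\Psi^2$. Hence both bounds in (3.2) are attained up to a constant, and (3.3) forces $\kappa_l\le2\mathcal K/\Psi^2$. For unit weights this reads $\kappa_l\le 2/(1+\sqrt d)^2$.

The next result implies the prediction bound of [5, Corollary 4.1].

**Corollary 3.1.** *On the event of Theorem 3.1,*
$$
\langle\nabla\mathcal L_n(\widehat\beta)-\nabla\mathcal L_n(\beta^0),\widehat\beta-\beta^0\rangle\le\frac{4\lambda^2\Psi^2}{\kappa}=\frac{\lambda^2\mathcal K}{2\kappa_l}.
$$

When the inactive neighborhoods carry large weights, the prediction bound in turn gives sign recovery.

**Corollary 3.2.** *In addition to the conditions of Theorem 3.1, suppose that*
$$
\min_{j\in\mathcal J_0}|\beta^0_j|>\frac{2\lambda\Psi}{\kappa},\qquad \omega:=\xi+\min_{j\notin\mathcal J_0}\frac{\tau_j}{\sqrt{d_j}}\ge10\sigma\sqrt{\frac c\kappa}\,\Psi .
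$$
*Then, with probability at least $1-5/p$, every solution of (2.2) has $\operatorname{sign}(\widehat\beta)=\operatorname{sign}(\beta^0)$.*

**Remark 3.3.** We have $\Psi\le\sqrt{s_0}(\tau_0+\xi)$, and $d_j\le s_0$ for $j\in\mathcal J_0$. The weight condition of [5, Theorem 4.2] therefore gives $\Psi=o(\omega)$. For fixed $B,b,\eta,\sigma$ and $p\to\infty$, Corollary 3.2 yields the selection consistency asserted there under (3.1), which the proof in [5] also uses. Neither incoherence nor $n\gtrsim s_0^3\log p$ is required.

Our signal threshold is of at most the same order as the one in [5], but its constant is $2/\kappa$. We do not claim the printed constant $1/C_{\min}$, where $C_{\min}$ bounds the Fisher information on $\mathcal J_0$ from below. The proof in [5] obtains the corresponding error bound only up to an unspecified factor.

## 4. Discussion

We have proved the error bounds of [5], including the curvature estimate that is quoted there. Most of the saving comes from asking for less than RSC. The usual RSC inequality has a tolerance term that is quadratic in $v$. Our inequality (A.9) has the tolerance $\delta\|v\|_1$, which is cruder near zero. This costs nothing in the theorem, because the score already produces a term of that size and $\lambda$ is chosen to absorb it. In exchange, the inequality holds on all of $\mathbb R^p$, and no cone or local radius has to be introduced.

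The graph enters Theorem 3.1 only through Lemma A.1, so the proof applies to any norm satisfying inequalities of the form (A.1). Assumption 1 remains restrictive, and we have not tried to optimize the dependence of $\kappa$ on $B$.

## Appendix A: Proofs of main theorems

We need one lemma on the penalty and one on the sample.

**Lemma A.1.** *Under Assumption 1 and (3.1), every $v\in\mathbb R^p$ satisfies*
$$
c_0\delta\|v\|_1\le\lambda\mathcal R(v),\qquad \mathcal R(v)+\mathcal R(\beta^0)-\mathcal R(\beta^0+v)\le2\Psi(\|v\|_2\wedge B).\tag{A.1}
$$

*Proof.* The $j$th summand in (2.1) is at least $(\tau_{\min}+\xi)\|V^{(j)}\|_1/\sqrt{d_{\max}}$. Summing and using (3.1) gives the first inequality.

By Assumption 1, $\mathcal N_j$ lies in $\mathcal J_0$ or in $\mathcal J_0^c$ according as $j$ does. So (2.1) splits into two separate minimizations, $\mathcal K\le s_0$, and
$$
\mathcal R(v)=\mathcal R(v_{\mathcal J_0})+\mathcal R(v_{\mathcal J_0^c}).\tag{A.2}
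$$
The definition of $\mathcal K$, applied to the indicator vector of $\mathcal J_0$, shows that $\mathcal J_0$ is covered by at most $\mathcal K$ neighborhoods $\mathcal N_j$ with $j\in\mathcal J_0$. Partition $\mathcal J_0$ into at most $\mathcal K$ sets $A_j\subseteq\mathcal N_j$. By the Cauchy–Schwarz inequality,
$$
\mathcal R(v_{\mathcal J_0})\le\tau_0\sum_j\|v_{A_j}\|_2+\xi\|v_{\mathcal J_0}\|_1\le\Psi\|v\|_2,
$$
and in particular $\mathcal R(\beta^0)\le\Psi B$. By (A.2), the left side of the second inequality equals $\mathcal R(v_{\mathcal J_0})+\mathcal R(\beta^0)-\mathcal R(\beta^0+v_{\mathcal J_0})$. The triangle inequality bounds this by $2\{\mathcal R(v_{\mathcal J_0})\wedge\mathcal R(\beta^0)\}$. □

**Lemma A.2.** *Let Assumption 2 hold, let $n\ge2\log p$, and put $Z_i=X_i\mathbf 1\{|\theta_i|\le T\}$. Each of the following has probability at least $1-2/p$:*
$$
\|\nabla\mathcal L_n(\beta^0)\|_\infty\le3\sigma\sqrt c\,\delta,\tag{A.3}
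$$
$$
\frac1n\sum_{i=1}^n|Z_i^{\mathrm T}v|\ge a\|v\|_2-4\sigma\delta\|v\|_1\quad\text{for all }v\in\mathbb R^p.\tag{A.4}
$$

*Proof.* Let $U=X_1^{\mathrm T}v$ with $\|v\|_2=1$, and let $\gamma$ be an independent standard normal variable. Then
$$
\mathbb Ee^{U^2/(4\sigma^2)}=\mathbb Ee^{\gamma U/(\sqrt2\sigma)}\le\mathbb Ee^{\gamma^2/4}=\sqrt2.\tag{A.5}
$$
Expanding the exponential gives $\mathbb EU^2\le2\sigma^2$ and $\mathbb EU^4\le16\sigma^4$.

*The score.* Put $e_i=y_i-b'(\theta_i)$, so that $\nabla\mathcal L_n(\beta^0)=-n^{-1}\sum_ie_iX_i$. For real $t$,
$$
\log\mathbb E(e^{te_i}\mid X_i)=b(\theta_i+t)-b(\theta_i)-tb'(\theta_i)\le ct^2/2.
$$
Since $2\delta^2\le1$, Jensen's inequality and (A.5) give
$$
\mathbb E\exp\Big(\pm\frac{\delta e_iX_{ik}}{\sigma\sqrt c}\Big)\le\mathbb E\exp\Big(\frac{\delta^2X_{ik}^2}{2\sigma^2}\Big)\le(\sqrt2)^{2\delta^2}\le e^{\delta^2}.
$$
By Markov's inequality, each of the $2p$ events $\pm n^{-1}\sum_ie_iX_{ik}>3\sigma\sqrt c\,\delta$ has probability at most $e^{n\delta^2-3n\delta^2}=p^{-2}$. This proves (A.3).

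*The mean in (A.4).* Hölder's inequality gives $\eta\le\mathbb EU^2\le(\mathbb E|U|)^{2/3}(\mathbb EU^4)^{1/3}$, so $\mathbb E|U|\ge2a$. Hence, for $\|v\|_2=1$,
$$
\mathbb E|Z_1^{\mathrm T}v|\ge\mathbb E|U|-\frac{\mathbb E|U\theta_1|}{T}\ge2a-\frac{2\sigma^2B}{T}=a.\tag{A.6}
$$

*The deviation in (A.4).* Put $\ell_i(v)=(\delta/\sigma)Z_i^{\mathrm T}v$ and
$$
W=\max_{\|v\|_1\le1}\sum_{i=1}^n\big(\mathbb E|\ell_i(v)|-|\ell_i(v)|\big).
$$
For a fixed continuous function $g$, the functional $\Phi(f)=\max_{\|v\|_1\le1}e^{g(v)+f(v)}$ is convex in $f$. It also satisfies
$$
\Phi(|f|)=\Phi(f)\vee\Phi(-f),\qquad \Phi(-|f|)\le\Phi(f)\wedge\Phi(-f).
$$
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the data. Convexity, Jensen's inequality and max + min = sum give, in that order,
$$
\begin{aligned}
\mathbb E\Phi(\mathbb E|\ell_i|-|\ell_i|)
&\le\tfrac12\Phi(2\mathbb E|\ell_i|)+\tfrac12\mathbb E\Phi(-2|\ell_i|)\\
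&\le\tfrac12\mathbb E\{\Phi(2|\ell_i|)+\Phi(-2|\ell_i|)\}\\
&\le\tfrac12\mathbb E\{\Phi(2\ell_i)+\Phi(-2\ell_i)\}=\mathbb E\Phi(2\varepsilon_i\ell_i).
\end{aligned}\tag{A.7}
$$
Apply this for $i=1,\dots,n$ in turn, conditionally on $g=\sum_{j<i}2\varepsilon_j\ell_j+\sum_{j>i}(\mathbb E|\ell_j|-|\ell_j|)$, which is independent of $(Z_i,\varepsilon_i)$. Every summand of $W$ is thereby replaced by $2\varepsilon_i\ell_i$. Since $|Z_{1k}|\le|X_{1k}|$, we obtain
$$
\mathbb Ee^W\le\mathbb E\exp\Big(\frac{2\delta}\sigma\Big\|\sum_{i=1}^n\varepsilon_iZ_i\Big\|_\infty\Big)\le2\sum_{k=1}^p\Big(\mathbb E\cosh\frac{2\delta X_{1k}}\sigma\Big)^n\le2pe^{2n\delta^2}=2p^3.
$$
Thus $W\le4\log p=4n\delta^2$ with probability at least $1-2/p$. Together with (A.6) and homogeneity in $v$, this gives (A.4). □

### A.1. Proof of Theorem 3.1

*Proof.* We work on the event where (A.3) and (A.4) both hold. Let $\Delta=\widehat\beta-\beta^0$ and
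$$
D=\langle\nabla\mathcal L_n(\widehat\beta)-\nabla\mathcal L_n(\beta^0),\Delta\rangle=\frac1n\sum_{i=1}^n\{b'(\theta_i+X_i^{\mathrm T}\Delta)-b'(\theta_i)\}X_i^{\mathrm T}\Delta .
$$
For every $r\in[0,1]$,
$$
\{b'(\theta_i+X_i^{\mathrm T}\Delta)-b'(\theta_i)\}X_i^{\mathrm T}\Delta\ge\mu r(|Z_i^{\mathrm T}\Delta|-r).\tag{A.8}
$$
Indeed, the left side is nonnegative because $b'$ increases. If the right side is positive, then $|\theta_i|\le T$ and $|X_i^{\mathrm T}\Delta|>r$, so the increment of $b'$ has absolute value at least $\mu r$.

Take $r=q(\|\Delta\|_2\wedge B)$, so that $r\le1$ and $r\le a\|\Delta\|_2/2$. Averaging (A.8), and using (A.4) and $\mu r\le c$, gives
$$
D\ge\kappa\|\Delta\|_2(\|\Delta\|_2\wedge B)-4\sigma c\,\delta\|\Delta\|_1.\tag{A.9}
$$
On the other hand, $-\nabla\mathcal L_n(\widehat\beta)$ is a subgradient of $\lambda\mathcal R$ at $\widehat\beta$. With (A.3), this gives
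$$
D\le\lambda\{\mathcal R(\beta^0)-\mathcal R(\widehat\beta)\}+3\sigma\sqrt c\,\delta\|\Delta\|_1.\tag{A.10}
$$
The two $\ell_1$ terms add up to $c_0\delta\|\Delta\|_1/2$, which is at most $\lambda\mathcal R(\Delta)/2$ by (A.1). Combine (A.9) with (A.10), add $\lambda\mathcal R(\Delta)/2$ to both sides, and use (A.1) again:
$$
\kappa\|\Delta\|_2(\|\Delta\|_2\wedge B)+\frac\lambda2\mathcal R(\Delta)\le\lambda\{\mathcal R(\Delta)+\mathcal R(\beta^0)-\mathcal R(\widehat\beta)\}\le2\lambda\Psi(\|\Delta\|_2\wedge B).
$$
The first term on the left yields $\|\Delta\|_2\le2\lambda\Psi/\kappa$. The second yields $\mathcal R(\Delta)\le4\Psi\|\Delta\|_2\le8\lambda\Psi^2/\kappa$. This is (3.2).

These two bounds equal $\lambda\mathcal K/(4\kappa_l\Psi)$ and $\lambda\mathcal K/\kappa_l$. As $\Psi\ge\tau_{\min}\wedge\xi$, they imply (3.3). □

### A.2. Proof of Corollary 3.1

*Proof.* By (A.10), (A.1) and (3.2),
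$$
D\le\lambda\{\mathcal R(\Delta)+\mathcal R(\beta^0)-\mathcal R(\widehat\beta)\}\le2\lambda\Psi\|\Delta\|_2\le4\lambda^2\Psi^2/\kappa.\qquad\square
$$

### A.3. Proof of Corollary 3.2

*Proof.* By (A.5) and Markov's inequality, for each $k$,
$$
P\Big(\sum_{i=1}^nX_{ik}^2>6\sigma^2n\Big)\le2^{n/2}e^{-3n/2}\le e^{-n}\le p^{-2}.
$$
So with probability at least $1-5/p$ we have (A.3), (A.4) and $\max_kn^{-1}\sum_iX_{ik}^2\le6\sigma^2$. On this event the signs on $\mathcal J_0$ are correct by (3.2).

Put $h_i=b'(X_i^{\mathrm T}\widehat\beta)-b'(\theta_i)$. Since $0<b''\le c$, we have $h_i^2\le c\,h_iX_i^{\mathrm T}\Delta$, and hence $n^{-1}\sum_ih_i^2\le cD$. The Cauchy–Schwarz inequality and Corollary 3.1 give
$$
\|\nabla\mathcal L_n(\widehat\beta)-\nabla\mathcal L_n(\beta^0)\|_\infty\le\sigma\sqrt{6cD}\le\lambda\sigma\sqrt{24c/\kappa}\,\Psi<\lambda\omega/2.
$$

Suppose that $u=\widehat\beta_{\mathcal J_0^c}$ is nonzero. An optimal decomposition of $u$ uses only indices $j\notin\mathcal J_0$, so $\mathcal R(u)\ge\omega\|u\|_1$. By (A.2), the subgradient inequality, (A.3) and (A.1),
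$$
\lambda\mathcal R(u)=\lambda\{\mathcal R(\widehat\beta)-\mathcal R(\widehat\beta-u)\}\le-\langle\nabla\mathcal L_n(\widehat\beta),u\rangle<\frac\lambda2\mathcal R(u)+\frac{\lambda\omega}2\|u\|_1\le\lambda\mathcal R(u).
$$
This contradiction shows that $\widehat\beta$ vanishes outside $\mathcal J_0$. □
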